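\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sq}{^{[2]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lu}{\Lambda_{\mathrm{unif}}}
\newcommand{\Ls}{\Lambda_\star}
\newcommand{\adam}{\texttt{Adam}}
\newcommand{\adambs}{\texttt{AdamBS}}
\newcommand{\adamcb}{\texttt{AdamCB}}
\newcommand{\adamps}{\texttt{AdamPS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax-Optimal Batch Selection for Adam-Type Methods}
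\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive batch selection is meant to speed up \adam, yet in the available regret bounds it leaves the leading term unimproved. The difficulty is circular: the right sampling distribution depends on the preconditioner, and the preconditioner is built from the sampled gradients. We determine, up to absolute constants, how much batch selection can gain. For every table of per-sample, per-coordinate gradient bounds, every batch size, and every horizon of at least one epoch, we give a formula for the high-dimensional minimax regret of convex finite-sum optimization. It is attained, without knowledge of the table and without logarithmic factors, by \emph{Adam with Proportional-Share Sampling} (\adamps), which draws each sample according to its share in the growth of the preconditioner. Learning the distribution costs only the regret of one epoch of uniform sampling, and this cost is necessary. In contrast, every sampler driven by Euclidean gradient norms, including the earlier bandit variants of \adam, can need a factor of order $n$ more iterations on $n$ samples. The results cover matrix preconditioners, and the upper bound extends to drifting comparison distributions and to nonconvex losses.
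\end{abstract}

\section{Introduction}

\adam~\citep{kingma} adapts to differences between coordinates, and importance sampling adapts to differences between training samples. Two works have tried to obtain both benefits at once. \citet{liu} proposed \adambs, which learns a sampling distribution with a bandit algorithm. \citet{kim} identified errors in its analysis and proposed \adamcb, which selects $K$ distinct samples with a combinatorial bandit.

The basic issue is still open. The bounds stated by \citet{kim} for uniform sampling, \adambs{} and \adamcb{} all begin with the same term $d\sqrt T$, and no lower bound says what is achievable. Moreover, both samplers measure a sample by the Euclidean norm of its gradient. An adaptive optimizer pays for noise in the norm given by its preconditioner, and that norm itself depends on the past choices of the sampler. This leads to the question: \emph{by how much can batch selection accelerate an adaptive optimizer, and can the whole gain be obtained from the sampled gradients alone?}

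We answer both parts. Suppose that $G_{iu}$ bounds the $u$-th partial derivative of the $i$-th loss, and for a distribution $q$ on the $n$ samples put
\[
\bar L=\frac1n\sum_{i,u}G_{iu},\qquad
\Lambda(q)=\frac1n\sum_u\Big(\sum_i\frac{G_{iu}^2}{q_i}\Big)^{1/2},\qquad
\Ls=\inf_q\Lambda(q).
\]
Let $\Lu$ be the value at the uniform distribution. On a high-dimensional box of radius $D$, when the algorithm is not told which row of $G$ belongs to which sample, the minimax regret after $T\ge n/K$ iterations is of order
\begin{equation}\label{eq:rate}
D\Big(\bar L\sqrt T+\Ls\sqrt{T/K}+\Lu\sqrt n/K\Big).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We propose \adamps, whose sampler needs neither gradient bounds nor the horizon, and prove that it attains \eqref{eq:rate} for all $G$ simultaneously (Theorem~\ref{thm:upper}). More generally, it competes with any drifting sequence of sampling distributions, each paired with its own best preconditioner.
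\item We prove that all three terms of \eqref{eq:rate} are necessary, for \emph{every} $G$ and for every optimizer and batch selection rule (Theorem~\ref{thm:lower}). With uniform sampling, $\Ls$ must be replaced by $\Lu$. This identifies both the gain from adaptive selection and the largest useful batch size.
\item We show that Euclidean gradient norms are insufficient feedback. With any optimizer, a sampler that relies on them can lose a factor $\sqrt{n/K}$ in regret (Theorem~\ref{thm:sep}).
\item We carry the gain over to nonconvex losses, for clipped \adam{} with constant decay rates (Theorem~\ref{thm:nc}).
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
To treat several preconditioners together, we let parameters and gradients lie in a space $\M$ of block-diagonal matrices with fixed, possibly rectangular, blocks and $r$ rows in total. We write $\ip XY=\tr X^\top Y$, $\|X\|$ for the operator norm, $\|X\|_*$ for the nuclear norm, and $\|X\|_H^2=\tr X^\top HX$. For $X\in\M$ and $V\succeq0$, let
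\[
X\sq=XX^\top,\qquad \Phi(V)=\tr V^{1/2}.
\]
The \emph{diagonal case}, with $d$ blocks of size $1\times1$, is that of \adam. There $\M=\R^d$, $X\sq$ is the entrywise square, $\|\cdot\|$ is the $\ell_\infty$ norm, and $\Phi(v)=\sum_u\sqrt{v_u}$. One $1\times d$ block gives a scalar step size, one $d\times1$ block gives full-matrix AdaGrad, and general blocks give one-sided Shampoo. We write $\Delta_n$ for the probability vectors on $[n]$ with positive entries.

\subsection{Objective Function and Mini-Batches}
The objective is $f=\frac1n\sum_{i=1}^n\ell_i$ on a compact convex set $\X\subset\M$. The losses are convex, except in Section~\ref{sec:nc}. A query $(i,\theta)\in[n]\times\X$ returns $\ell_i(\theta)$ and a subgradient $\nabla\ell_i(\theta)$. In iteration $t$, an algorithm with batch size $K\le n$ uses the earlier answers and its own randomness to choose an iterate $\theta_t\in\X$ and at most $K$ queries. Our algorithm queries only at $\theta_t$, while our lower bounds allow any points of $\X$. We write $g_{i,t}=\nabla\ell_i(\theta_t)$ and $g_t=\frac1n\sum_ig_{i,t}$.

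\subsection{Regret Minimization}
Following \citet{kim}, we measure performance on the full dataset:
\[
\Reg(T)=\E\sum_{t=1}^T\Big(f(\theta_t)-\min_{\X}f\Big).
\]
The average iterate has expected optimization error at most $\Reg(T)/T$.

\subsection{Related Work: Preconditioning and Sampling}

\subsubsection{Adaptive Optimizers}
The regret of AdaGrad is controlled by the trace of its final preconditioner \citep{duchi,mcmahan}. This also holds for \adam{} with $\beta_{2,t}=1-1/t$ \citep{reddi,alacaoglu} and for one-sided Shampoo \citep{xie,an}. With a constant $\beta_2$, \adam{} may fail to converge \citep{reddi}. \citet{levy} showed that diagonal preconditioning is minimax optimal on sets such as boxes. In these works the stochastic gradient oracle is given, and the algorithm does not design it.

\subsubsection{Learning a Sampling Distribution}
In a fixed norm, variance is minimized by sampling proportionally to gradient norms \citep{zhaozhang}. \citet{namkoong} and \citet{salehi} learn this distribution from bandit feedback, the latter up to a constant factor. \citet{borsos} compete with the best fixed distribution at an additive variance cost $\tilde O(n^{1/3}T^{2/3})$. \citet{zeng} treat batches, and \citet{elhanchi} and \citet{zhao} treat changing distributions. These guarantees concern a sum of scalar variances. The trace of a preconditioner is a nonlinear function of a whole matrix of variances, and minimizing the former need not help with the latter (Theorem~\ref{thm:sep}). The dependence of good sampling on the optimizer is discussed by \citet{lahire}.

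\subsubsection{Adam with Bandit Sampling}
The closest work is \citet{kim}. In their Lemma~1, the leading term comes from a worst-case bound on the second-moment estimate, so a better sampling distribution cannot lower it. Its coefficient is also proportional to $1/\gamma$, where $\gamma$ is the exploration rate. With the choice $\gamma\propto T^{-1/2}$ of their Lemma~2, that term is linear in $T$. We adopt their problem and their notion of regret, but none of their bounds. We know of no earlier guarantee against the best \emph{pair} of a sampling distribution and a preconditioner, and of no corresponding lower bound.

\section{Proposed Algorithm: AdamPS}

\subsection{AdamPS Algorithm}

\begin{algorithm}[ht]
\caption{Adam with Proportional-Share Sampling (\adamps)}\label{alg:main}
\KwIn{step size $\alpha$, momentum $\beta_1\in[0,1)$, batch size $K$, stabilizer $\epsilon>0$, $\theta_1\in\X$}
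$m_0\leftarrow0$, \ $V_0\leftarrow\epsilon^2I$, \ $U_0\leftarrow\epsilon^2I$, \ $w\leftarrow0\in\R^n$, \ $\rho\leftarrow0\in\R^n$\;
\For{$t=1,2,\dots$}{
Compute $p_t$ by \eqref{eq:p} and draw the stratified batch $J_t^1,\dots,J_t^K$\;
Compute $\hat g_t$ by \eqref{eq:ghat}\;
$m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)\hat g_t$\;
$V_t\leftarrow V_{t-1}+\hat g_t\sq$, \ $H_t\leftarrow V_t^{1/2}$\;
$\theta_{t+1}\leftarrow\argmin_{\theta\in\X}\|\theta-(\theta_t-\alpha H_t^{-1}m_t)\|_{H_t}$\;
Update $U_t,w,\rho$ by \texttt{Weight-Update} (Algorithm~\ref{alg:w})\;
}
\end{algorithm}

Lines 5--7 are projected \adam{} with $\beta_{2,t}=1-1/t$ and step size $\alpha/\sqrt t$, called AdamNC by \citet{reddi}. Equivalently, they are AdaGrad with momentum. The new part is the sampler, which does not read the state of the optimizer.

\subsection{Batch Selection: Stratified Sampling}
Given the weights $w$, let
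\begin{equation}\label{eq:p}
p_{i,t}=\frac1{2n}+\frac{w_i}{2\sum_jw_j},\qquad\text{with }p_{i,t}=\frac1n\text{ if }w=0.
\end{equation}
We draw the batch by stratified sampling \citep{kitagawa}. Cut $[0,1)$ into consecutive intervals of lengths $p_{1,t},\dots,p_{n,t}$. Independently for each $k\in[K]$, draw a uniform point of $[\frac{k-1}K,\frac kK)$ and let $J_t^k$ be the index of its interval. The number $N_{i,t}$ of draws of sample $i$ satisfies
\begin{equation}\label{eq:N}
\E_tN_{i,t}=Kp_{i,t},\qquad N_{i,t}\le Kp_{i,t}+2,
\end{equation}
where $\E_t$ conditions on everything that precedes the draws of iteration $t$.

\subsection{Computing Unbiased Gradient Estimates}
We set
\begin{equation}\label{eq:ghat}
x_{i,t}=\frac{g_{i,t}}{nKp_{i,t}},\qquad \hat g_t=\sum_{k=1}^Kx_{J_t^k,t}=\sum_iN_{i,t}\,x_{i,t}.
\end{equation}
By \eqref{eq:N}, $\E_t\hat g_t=g_t$.

\subsection{Update of Sample Weights}

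\begin{algorithm}[ht]
\caption{\texttt{Weight-Update}}\label{alg:w}
$U_t\leftarrow U_{t-1}+\sum_iN_{i,t}\,x_{i,t}\sq$\;
\For{each distinct $i$ in the batch}{
$c_{i,t}\leftarrow N_{i,t}\tr\big[x_{i,t}\sq\,(U_t^{1/2}+U_{t-1}^{1/2})^{-1}\big]$\;
$w_i\leftarrow w_i+c_{i,t}$, \ $\rho_i\leftarrow\max\{\rho_i,c_{i,t}\}$\;
}
\lIf{$\sum_iw_i\ge4\sum_i\rho_i$}{reset $w\leftarrow0$, $\rho\leftarrow0$}
\end{algorithm}

We call $c_{i,t}$ the \emph{charge} of sample $i$, and set it to zero outside the batch. The charges of iteration $t$ add up to exactly $\Phi(U_t)-\Phi(U_{t-1})$. Hence $w_i$ is the share of sample $i$ in the growth of $\Phi(U_t)$ since the last reset. A reset occurs once the largest single charges of the samples make up at most a quarter of this growth. The matrix $U_t$ is never reset. Allocating in proportion to past contributions is reminiscent of proportional response dynamics in markets \citep{wu}.

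In the diagonal case the sampler stores $O(n+d)$ numbers. Given the per-sample gradients, it takes $O(Kd+K\log n)$ amortized operations per iteration.

\section{Regret Analysis}

\begin{assumption}[Gradient profile]\label{as:g}
There are block-diagonal $r\times r$ matrices $A_1,\dots,A_n\succeq0$ with $\nabla\ell_i(\theta)\sq\preceq A_i$ for all $i\in[n]$ and $\theta\in\X$.
\end{assumption}
\begin{assumption}[Bounded parameter]\label{as:d}
$\|\theta\|\le D$ for all $\theta\in\X$.
\end{assumption}

\paragraph{Discussion of Assumptions.}
Any losses with bounded subgradients satisfy Assumption~\ref{as:g} for some \emph{profile} $A=(A_i)$, and the algorithm is not given $A$. Define
\[
\bar L=\frac1n\sum_i\Phi(A_i),\qquad
\Lambda(q)=\frac1n\Phi\Big(\sum_i\frac{A_i}{q_i}\Big),\qquad
B=\frac1K\Phi\Big(\sum_iA_i\Big)=\frac{\Lu\sqrt n}K,
\]
with $\Ls=\inf_{q\in\Delta_n}\Lambda(q)$ and $\Lu=\Lambda(\frac1n,\dots,\frac1n)$. For $A_i=\mathrm{diag}(G_{i1}^2,\dots,G_{id}^2)$ these are the quantities of the introduction. Concavity and monotonicity of $\Phi$ give $\bar L\le\Ls\le\Lu\le\sqrt n\,\Ls$.

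\subsection{Regret Bound of AdamPS}
A \emph{comparator} is a sequence $q_1,\dots,q_T\in\Delta_n$ in which $q_t$ is determined before the draws of iteration $t$. It may depend on all $n$ current gradients. Its second moment and its total drift are
\[
S_t(q_t)=\frac1{n^2}\sum_i\frac{g_{i,t}\sq}{q_{i,t}},\qquad P=\frac12\sum_{t=2}^T\|q_t-q_{t-1}\|_1 .
\]

\begin{theorem}[Regret bound of \adamps]\label{thm:upper}
Under Assumptions~\ref{as:g} and~\ref{as:d}, \adamps{} with $\alpha=D$ satisfies, for every $T$ and every comparator,
\begin{equation}\label{eq:adaptive}
\Reg(T)\le\frac{4D}{1-\beta_1}\,\E\bigg[\Phi\Big(\sum_{t\le T}g_t\sq\Big)+\frac{80}{\sqrt K}\,\Phi\Big(\sum_{t\le T}S_t(q_t)\Big)+80B\sqrt{1+P}+6\epsilon r\bigg].
\end{equation}
In particular,
\begin{equation}\label{eq:worst}
\Reg(T)\le\frac{4D}{1-\beta_1}\Big(\bar L\sqrt T+80\,\Ls\sqrt{T/K}+80B+6\epsilon r\Big).
\end{equation}
\end{theorem}

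\paragraph{Discussion of Theorem~\ref{thm:upper}.}
No term grows as $\epsilon\downarrow0$, so the last one can be made negligible. The first term of \eqref{eq:adaptive} is the full-batch bound. The second is the noise of the comparator under its own best preconditioner, because $\Phi(V)^2=\inf_{H\succ0}\tr(H)\tr(H^{-1}V)$. The third is the price of learning. For a fixed comparator it does not depend on $T$: the quantity $B$ is the noise term $\Lu\sqrt{T/K}$ of uniform sampling at $T=n/K$, that is, after one epoch. We have not optimized the constants.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The proof rests on two lemmas. The first is a matrix version of the analysis of \citet{alacaoglu}.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{as:d}, for any $\hat g_1,\dots,\hat g_T\in\M$ and any $\theta\in\X$, Lines 5--7 of Algorithm~\ref{alg:main} with $\alpha=D$ give
\[
\sum_{t\le T}\ip{\hat g_t}{\theta_t-\theta}\le\frac{4D}{1-\beta_1}\Phi(V_T).
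\]
\end{lemma}

The second is our main tool. It involves neither convexity nor a particular optimizer.

\begin{lemma}\label{lem:sampler}
Run the sampler on any $g_{i,t}\in\M$ that are determined before the draws of iteration $t$ and satisfy $g_{i,t}\sq\preceq A_i$ for $t\le T$. Then, for every comparator,
\[
\E\,\Phi\Big(\sum_{t\le T}(\hat g_t-g_t)\sq\Big)\le80\,\E\bigg[\frac1{\sqrt K}\Phi\Big(\sum_{t\le T}S_t(q_t)\Big)+B\sqrt{1+P}\bigg]+5\epsilon r .
\]
\end{lemma}

Call a pair $(i,t)$ \emph{starved} if $p_{i,t}<q_{i,t}/16$. The total charge of any family of pairs is at most the trace of the preconditioner that this family would build alone. So the pairs that are not starved cost a constant times the noise of the comparator, however the other pairs have distorted $U_t$. This removes the circularity between sampling and preconditioning.

A sample can be starved only while its accumulated share is small compared with $q_{i,t}$. Starved pairs therefore account for at most a quarter of the charge between two resets, plus one last charge per sample. The reset rule makes these last charges at most another quarter. Appendix~\ref{app:upper} gives the full proof.

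\subsection{Matching Lower Bounds}\label{sec:lower}
In a fixed dimension, cutting-plane methods have regret bounded independently of $T$. A lower bound of order $\sqrt T$ must therefore let the dimension grow. Given a profile $A$ and an integer $\nu$, we consider two enlargements.
\begin{itemize}
\item \emph{Splitting} (diagonal case). Coordinate $u$ is replaced by $\nu$ coordinates, each with gradient bounds $G_{iu}/\nu$. The result is again the diagonal case.
\item \emph{Widening} (general case). Every block keeps its rows and is given $\nu$ columns. The profile is unchanged.
\end{itemize}
Both preserve $\bar L$, $\Lambda(\cdot)$ and $B$. We take $\X=\{\theta:\|\theta\|\le D\}$. The \emph{high-dimensional minimax regret} of a class of algorithms is $\liminf_{\nu\to\infty}\inf_{\text{algorithms}}\sup_{\text{instances}}\Reg(T)$. An instance consists of convex losses and a subgradient oracle satisfying Assumption~\ref{as:g} for the enlarged profile.

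\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any profile $A$, any $K\le n$, any $T\ge n/K$, and either enlargement. The high-dimensional minimax regret is at least
\begin{enumerate}
\item[(i)] $D\max\{\frac12\bar L\sqrt T,\ \frac1{16}\Ls\sqrt{T/K}\}$ for arbitrary algorithms that know $A$;
\item[(ii)] $\frac18DB$ for arbitrary algorithms, if the instance may assign $A_1,\dots,A_n$ to the samples in any order;
\item[(iii)] $\frac17D\Lu\sqrt{T/K}$ for algorithms that, on every instance, query each sample in at most $KT/n$ iterations in expectation.
\end{enumerate}
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:lower}.}
In the setting of (ii), parts (i) and (ii) give at least $1/26$ times \eqref{eq:rate}. Hence \adamps{} with a fixed $\beta_1$ and small $\epsilon$ is minimax optimal for each profile separately. Part (iii) covers uniform sampling with or without replacement, and random reshuffling.

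The theorem also settles the role of the batch size. The $\sqrt T$ terms improve as $1/\sqrt K$ up to
\[
K_\star=(\Ls/\bar L)^2,
\]
and by at most a constant factor after that. With a scalar step size $K_\star=1$, whereas in the diagonal case $G=I_n$ gives $K_\star=n$. The bound (i) allows arbitrary combinatorial batches, yet independent draws with replacement attain it (Appendix~\ref{app:final}). In the worst case over a known profile, coordinating the draws within a batch is thus worth only a constant factor.

\subsection{Comparisons with Uniform Sampling, AdamBS and AdamCB}
Call an algorithm \emph{norm-based} if the indices it queries are functions of its own randomness, its earlier indices, and the Euclidean norms of subgradients of the oracle. It may be given these norms for all $n$ samples at no cost, and its optimizer is unrestricted. \adambs, \adamcb{} and exact gradient-norm sampling are all norm-based.

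\begin{theorem}[Separation]\label{thm:sep}
Let $n\ge2$ and $d=n^2+1$. Let one sample, at an unknown index, have the bounds $(0,\frac1n,\dots,\frac1n)$, and let all others have the bounds $(1,0,\dots,0)$. For $T\ge n/K$, the high-dimensional minimax regret of norm-based algorithms under splitting is at least $\frac17D\sqrt{nT/K}$. For fixed $\beta_1$ and small enough $\epsilon$, \adamps{} has regret $O(D(\sqrt T+n/K))$.
\end{theorem}

For $K=1$ and $T\ge n^2$ the ratio of regrets is of order $\sqrt n$, which is a factor $n$ in the iterations needed to reach a small average regret. Since $\Lu\le\sqrt n\Ls$, norm-based methods here miss the largest gain that batch selection can ever provide. Table~\ref{tab} collects the results.

\begin{table}[ht]
\caption{Minimax regret in high dimension ($D=1$, $T\ge n/K$). The lower bounds hold for every optimizer.}\label{tab}
\centering\small
\begin{tabular}{lll}
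\toprule
\bf Batch selection & \bf Every profile & \bf Profile of Theorem~\ref{thm:sep}\\
\midrule
Uniform & $\Theta(\bar L\sqrt T+\Lu\sqrt{T/K})$ & $\Theta(\sqrt{nT/K})$\\
Norm-based (\adambs, \adamcb) & --- & $\Omega(\sqrt{nT/K})$\\
Best rule, profile known & $\Theta(\bar L\sqrt T+\Ls\sqrt{T/K})$ & $\Theta(\sqrt T)$\\
Best rule, order unknown (\adamps) & $\Theta(\bar L\sqrt T+\Ls\sqrt{T/K}+B)$ & $\Theta(\sqrt T+n/K)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nonconvex Losses and Constant Decay Rates}\label{sec:nc}
Because Lemma~\ref{lem:sampler} holds for any optimizer, it also applies to the clipped \adam{} of \citet{ahn}, which has $\beta_1=\beta$ and $\beta_2=\beta^2$ for a constant $\beta\in(0,1)$. In the diagonal case, let
\[
z_t=-\alpha\,\mathrm{clip}\bigg(\frac{\sum_{s<t}\beta^{t-1-s}\hat g_s}{\sqrt{\sum_{s<t}\beta^{2(t-1-s)}\hat g_s\sq}}\bigg),\qquad\theta_t=\theta_{t-1}+z_t .
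\]
Operations are entrywise, clipping is to $[-1,1]$, and $0/0=0$. As in \citet{cutkosky}, the gradients $g_{i,t}$ are evaluated at a uniform random point $y_t$ of the segment $[\theta_{t-1},\theta_t]$. Algorithm~\ref{alg:w} receives $\beta^{-t}x_{i,t}$ in place of $x_{i,t}$.

\begin{theorem}\label{thm:nc}
Let the $\ell_i$ be continuously differentiable and possibly nonconvex, let Assumption~\ref{as:g} hold on $\R^d$, and let $f(\theta_0)-\inf f\le F_0$. Then $\bar g_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\nabla f(y_s)$ satisfies, with an absolute constant $C$,
\[
\frac1T\sum_{t\le T}\E\|\bar g_t\|_1\le\frac{F_0}{\alpha T}+C\sqrt{1-\beta}\,\Big(\bar L+\frac{\Ls}{\sqrt K}\Big)+C(1-\beta)(B+\epsilon d).
\]
\end{theorem}

The weights in $\bar g_t$ sum to $1-\beta^t$, and the weighted $\ell_\infty$ distance of the points $y_s$ from $\theta_t$ is at most $\alpha/(1-\beta)$. So this is a stationarity guarantee of the type used in those works. The noise level $\Lu/\sqrt K$ that their analysis gives under uniform sampling is replaced by $\Ls/\sqrt K$.

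\paragraph{Scope.}
Our optimality claims concern convex regret in high dimension, after at least one epoch. We do not claim that Theorem~\ref{thm:nc} is optimal, and we report no experiments.

\appendix

\section{Auxiliary Lemmas}

We use the following standard facts. The matrix square root preserves the order $\preceq$, and inversion reverses it. The function $\Phi$ is monotone, concave and homogeneous of degree $1/2$. The quantity $\Phi(\sum_jX_j\sq)$ is the nuclear norm of the concatenation $[X_1\ X_2\ \cdots]$, so it is a norm of the tuple $(X_j)$. In particular, $\Phi$ is subadditive.

For $W\succ0$ and $Y\succeq0$, let $\phi_W(Y)=\Phi(W+Y)-\Phi(W)$.

\begin{lemma}\label{lem:inc}
We have $\phi_W(Y)=\tr\big[Y\big((W+Y)^{1/2}+W^{1/2}\big)^{-1}\big]$. In particular, $\phi_W(Y)$ is nonincreasing in $W$.
\end{lemma}
\begin{proof}
Let $R_\pm=(W+Y)^{1/2}\pm W^{1/2}$. Then $2Y=R_+R_-+R_-R_+$, so $\tr(YR_+^{-1})=\tr R_-$.
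\end{proof}

The next lemma is a matrix analogue of the concave function inequality of \citet{burkholder}. Here $(\F_t)$ is a filtration and $\E_t=\E[\,\cdot\mid\F_{t-1}]$.

\begin{lemma}\label{lem:compare}
Let $X_t,Y_t\succeq0$ be $\F_t$-measurable. Suppose that $\E_t\phi_W(X_t)\le\kappa\,\E_t\phi_W(Y_t)$ for all $t\le T$ and all $\F_{t-1}$-measurable $W\succ0$. Then $\E\,\Phi(\sum_tX_t)\le(1+\kappa)\,\E\,\Phi(\sum_tY_t)$.
\end{lemma}
\begin{proof}
For $\delta>0$ let $W_t=\delta I+\sum_{s\le t}Y_s$ and $W_t'=W_t+\sum_{s\le t}X_s$. By Lemma~\ref{lem:inc},
\[
\Phi(W_t')-\Phi(W_{t-1}')=\phi_{W'_{t-1}}(X_t)+\phi_{W'_{t-1}+X_t}(Y_t)\le\phi_{W_{t-1}}(X_t)+\phi_{W_{t-1}}(Y_t).
\]
Taking expectations and summing gives $\E\Phi(W_T')-r\sqrt\delta\le(1+\kappa)(\E\Phi(W_T)-r\sqrt\delta)$. Let $\delta\downarrow0$.
\end{proof}

\section{Proof for AdamPS Regret Bound}\label{app:upper}

\subsection{Proof for Lemma~\ref{lem:opt}}
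\begin{proof}
Since $H_{t-1}\preceq H_t$, Lemma~\ref{lem:inc} gives $\|\hat g_t\|^2_{H_t^{-1}}\le2(\tr H_t-\tr H_{t-1})$. By convexity and monotonicity of $H_t$, we have $\|m_t\|^2_{H_t^{-1}}\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\|\hat g_s\|^2_{H_s^{-1}}$. Therefore
\begin{equation}\label{eq:m}
\sum_{t\le T}\|m_t\|^2_{H_t^{-1}}\le2\tr H_T .
\end{equation}
Let $a_t=\ip{m_t}{\theta_t-\theta}$ and $a_0=0$. The projection is nonexpansive in $\|\cdot\|_{H_t}$, so
\[
a_t\le\frac{\|\theta_t-\theta\|_{H_t}^2-\|\theta_{t+1}-\theta\|_{H_t}^2}{2\alpha}+\frac\alpha2\|m_t\|_{H_t^{-1}}^2,\qquad
\ip{m_t}{\theta_t-\theta_{t+1}}\le\alpha\|m_t\|_{H_t^{-1}}^2 .
\]
For $H\succeq0$ we have $\|\theta_t-\theta\|_H^2\le4D^2\tr H$. Apply this to $H_1$ and to the differences $H_t-H_{t-1}$. With \eqref{eq:m} and $\alpha=D$, we get $\sum_ta_t\le3D\tr H_T$. Also $a_T\le2D\|m_T\|_*\le2D\max_t\|\hat g_t\|_*\le2D\tr H_T$.

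Finally, $\hat g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, so
\[
\sum_{t\le T}\ip{\hat g_t}{\theta_t-\theta}=\sum_{t\le T}a_t+\frac{\beta_1}{1-\beta_1}\Big(a_T+\sum_{t<T}\ip{m_t}{\theta_t-\theta_{t+1}}\Big)\le\Big(3+\frac{4\beta_1}{1-\beta_1}\Big)D\tr H_T .
\]
The factor in parentheses on the right is at most $4/(1-\beta_1)$.
\end{proof}

\subsection{Auxiliary Lemmas for Lemma~\ref{lem:sampler}}
The two lemmas of this subsection hold for every outcome of the draws.

\begin{lemma}[Subfamilies]\label{lem:sub}
For every $\mathcal S\subseteq[n]\times[T]$,
\[
\sum_{(i,t)\in\mathcal S}c_{i,t}\le\Phi\Big(\sum_{(i,t)\in\mathcal S}N_{i,t}\,x_{i,t}\sq\Big).
\]
If every sample occurs in at most $k$ pairs of $\mathcal S$, the right side is at most $\sqrt{10k}\,B$.
\end{lemma}
\begin{proof}
Let $U_t'=U_0+\sum_{(i,s)\in\mathcal S,\,s\le t}N_{i,s}x_{i,s}\sq$, so that $U_t'\preceq U_t$. Replacing $U_{t-1},U_t$ by $U'_{t-1},U'_t$ in the definition of $c_{i,t}$ can only increase it. By Lemma~\ref{lem:inc}, the increased charges of the pairs of $\mathcal S$ at time $t$ sum to $\Phi(U_t')-\Phi(U'_{t-1})$. Telescoping and subadditivity give the first claim.

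For the second, \eqref{eq:N}, $p_{i,t}\ge\frac1{2n}$ and $K\le n$ give
\[
N_{i,t}\,x_{i,t}\sq\preceq\frac{Kp_{i,t}+2}{(nKp_{i,t})^2}A_i\preceq\Big(\frac2{nK}+\frac8{K^2}\Big)A_i\preceq\frac{10}{K^2}A_i .\qedhere
\]
\end{proof}

Let $X_t=\sum_{i:\,p_{i,t}\ge q_{i,t}/16}N_{i,t}\,x_{i,t}\sq$ be the contribution of the pairs that are not starved.

\begin{lemma}[Starvation]\label{lem:starve}
$\Phi(U_T)\le\epsilon r+2\,\Phi\big(\sum_{t\le T}X_t\big)+16B\sqrt{1+P}$.
\end{lemma}
\begin{proof}
The resets divide $[T]$ into phases, the last of which may be unfinished. For a phase $e$, let
\[
Z_e=\sum_i\sum_{t\in e}c_{i,t},\qquad M_e=\sum_i\max_{t\in e}c_{i,t}.
\]
By Lemma~\ref{lem:inc}, $\sum_eZ_e=\Phi(U_T)-\epsilon r$. The charge collected before the last iteration of a phase is at most $4M_e$, since no reset has occurred yet. The last iteration adds at most $M_e$. Hence $Z_e\le5M_e$ in every phase. In a phase that ends with a reset, $Z_e\ge4M_e$.

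Call a phase \emph{calm} if it ends with a reset and the drift of the comparator inside it is at most $1$. At most $1+P$ phases are not calm. Apply Lemma~\ref{lem:sub} to a family that contains, for each such phase and each sample, one pair attaining the maximum in $M_e$. This gives
\begin{equation}\label{eq:noncalm}
\sum_{e\text{ not calm}}Z_e\le5\sqrt{10(1+P)}\,B\le16B\sqrt{1+P}.
\end{equation}

Now let $e$ be calm, and put $\bar q_i=\max_{t\in e}q_{i,t}$. The sum $\sum_i\bar q_i$ is at most $1$ plus the drift inside $e$, hence at most $2$. Suppose that sample $i$ is starved at some time in $e$, and let $\tau$ be the last such time. By \eqref{eq:p}, the weights at the start of iteration $\tau$ satisfy
\[
w_i\le2p_{i,\tau}\sum_jw_j\le\bar q_iZ_e/8 .
\]
This $w_i$ contains every charge of $i$ in $e$ before $\tau$. So the starved charges of $i$ in $e$ total at most $\bar q_iZ_e/8+c_{i,\tau}$. Summing over $i$, all starved charges in $e$ total at most $Z_e/4+M_e\le Z_e/2$.

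Thus $Z_e$ is at most twice the charge of the pairs in $e$ that are not starved. By Lemma~\ref{lem:sub}, $\sum_{e\text{ calm}}Z_e\le2\Phi(\sum_tX_t)$. Adding \eqref{eq:noncalm} finishes the proof.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:sampler}}
\begin{proof}
Let $\F_{t-1}$ contain everything that precedes the draws of iteration $t$. Whether $(i,t)$ is starved is $\F_{t-1}$-measurable, so by \eqref{eq:N},
\[
\E_tX_t=\sum_{i:\,p_{i,t}\ge q_{i,t}/16}\frac{g_{i,t}\sq}{n^2Kp_{i,t}}\preceq\frac{16}KS_t(q_t).
\]
Since $\phi_W$ is concave and monotone, $\E_t\phi_W(X_t)\le\phi_W(\frac{16}KS_t(q_t))$. Lemma~\ref{lem:compare} with $\kappa=1$ yields $\E\Phi(\sum_tX_t)\le\frac8{\sqrt K}\E\Phi(\sum_tS_t(q_t))$. By Lemma~\ref{lem:starve},
\begin{equation}\label{eq:U}
\E\Phi(U_T)\le\epsilon r+16\,\E\bigg[\frac1{\sqrt K}\Phi\Big(\sum_tS_t(q_t)\Big)+B\sqrt{1+P}\bigg].
\end{equation}

It remains to pass from $U_T$ to the noise. Given $\F_{t-1}$, the terms $x^k=x_{J_t^k,t}$ are independent, and $\hat g_t-g_t=\sum_k(x^k-\E_tx^k)$. The map $x\mapsto\phi_W(x\sq)=\|[W^{1/2}\ x]\|_*-\Phi(W)$ is convex. Let $\sigma_k$ be independent random signs and let $Y_t=\sum_k(x^k)\sq=U_t-U_{t-1}$. Then
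\[
\E_t\phi_W\big((\hat g_t-g_t)\sq\big)\le\E_t\phi_W\Big(\big(2\textstyle\sum_k\sigma_kx^k\big)\sq\Big)\le\E_t\phi_W(4Y_t)\le4\,\E_t\phi_W(Y_t).
\]
The first step is the symmetrization inequality for convex functions. The second is Jensen's inequality over the signs for the concave function $\phi_W$. The third uses concavity and $\phi_W(0)=0$. Lemma~\ref{lem:compare} with $\kappa=4$ gives $\E\Phi(\sum_t(\hat g_t-g_t)\sq)\le5\,\E\Phi(U_T)$, and \eqref{eq:U} completes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:final}
\begin{proof}
Let $\theta^*$ minimize $f$ on $\X$. By convexity and unbiasedness, $\Reg(T)\le\E\sum_t\ip{\hat g_t}{\theta_t-\theta^*}$. The triangle inequality gives
\[
\Phi(V_T)\le\epsilon r+\Phi\Big(\sum_tg_t\sq\Big)+\Phi\Big(\sum_t(\hat g_t-g_t)\sq\Big).
\]
Lemmas~\ref{lem:opt} and~\ref{lem:sampler} now imply \eqref{eq:adaptive}.

The triangle inequality also gives $\Phi(\sum_tg_t\sq)\le\frac1n\sum_i\Phi(\sum_tg_{i,t}\sq)\le\bar L\sqrt T$. A constant comparator $q$ has $P=0$ and $\Phi(\sum_tS_t(q))\le\Lambda(q)\sqrt T$. Taking the infimum over $q$ gives \eqref{eq:worst}.
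\end{proof}

Suppose instead that $p_t=q$ is fixed in advance, with stratified or with i.i.d.\ draws. Then $\E_t(\hat g_t-g_t)\sq\preceq S_t(q)/K$. Using Jensen's inequality in place of Lemma~\ref{lem:sampler}, we get
\[
\Reg(T)\le\frac{4D}{1-\beta_1}\Big(\bar L\sqrt T+\Lambda(q)\sqrt{T/K}+\epsilon r\Big).
\]
This proves the upper bounds in the first and third rows of Table~\ref{tab}.

\section{Proof for the Lower Bounds}

We use maxima of shifted linear functions \citep{nemirovski} with random directions \citep{woodworth,diak}. The new step is to give each sample a number of pieces matched to the optimal distribution, and to show that no adaptive allocation of queries can exploit this choice. By scaling, let $D=1$. We may assume that some $A_i$ is nonzero.

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:lower}}
Under splitting, a \emph{probe} is a uniform array $O\in\{\pm1\}^{d\times\nu}$, a \emph{coefficient} is a nonnegative diagonal $d\times d$ matrix $R$, and $(R\circ O)_{uj}=R_uO_{uj}/\nu$.

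Under widening, a probe has independent blocks, each uniform among the matrices with $\nu$ columns and orthonormal rows. A coefficient is any block-diagonal $r\times r$ matrix $R$, and $R\circ O=RO$.

In both cases $A_i^{1/2}\circ O$ obeys the enlarged gradient bound of sample $i$. By sign symmetry, the entries of a probe are centered and uncorrelated. Their variance is $1$ under splitting and $1/\nu$ under widening. So for every fixed $\theta\in\X$,
\begin{equation}\label{eq:small}
\E\ip{A_i^{1/2}\circ O}\theta^2\le\tr(A_i)/\nu .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $O_l$ be finitely many independent probes, and let $C_l$ be coefficients with $\sum_lC_lC_l^\top\preceq I$. There is a point $\theta^\circ\in\X$, depending on the probes, such that for every $l$, every coefficient $R$ and every $\eta>0$,
\[
\Pr\big[\ip{R\circ O_l}{\theta^\circ}\le-\tfrac12\ip R{C_l}+\eta\big]\to1\qquad(\nu\to\infty).
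\]
\end{lemma}
\begin{proof}
Under splitting, let $\theta^\circ_{uj}=-\sin(\sum_lC_{l,u}O_{l,uj})$. By the law of large numbers over $j$, the inner product converges in probability to
\[
-\sum_uR_u\tan(C_{l,u})\prod_{l'}\cos(C_{l',u}).
\]
Here $0\le C_{l,u}\le1$, so $\tan C_{l,u}\ge C_{l,u}$. The product is at least $1-\frac12\sum_{l'}C_{l',u}^2\ge\frac12$.

Under widening, $O_lO_l^\top=I$, and $\E\|O_lO_{l'}^\top\|_F^2\le r^2/\nu$ for $l\ne l'$. Let $\theta'=-\frac12\sum_lC_lO_l$. In probability, $\theta'\theta'^\top\to\frac14\sum_lC_lC_l^\top$ and $\ip{RO_l}{\theta'}\to-\frac12\ip R{C_l}$. Take $\theta^\circ=\theta'$ if $\|\theta'\|\le1$, and $\theta^\circ=0$ otherwise.
\end{proof}

Give each sample $i$ a \emph{chain}, which is a list $O_{i,1},\dots,O_{i,k_i}$ of independent probes. Either all samples share one chain, or their chains are independent. Attach to every probe of the chain of $i$ the same coefficient $C_i$, so that the sum of $CC^\top$ over all distinct probes is at most $I$. For $\eta>0$, define
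\[
\delta_i=\tfrac12\ip{A_i^{1/2}}{C_i},\qquad
h_i(\theta)=\max_{k\le k_i}\big\{\ip{A_i^{1/2}\circ O_{i,k}}\theta+\delta_i-3k\eta\big\},\qquad
\ell_i=\max\{0,h_i\}.
\]
The oracle returns the gradient of the first maximal affine piece, with the zero piece listed first. These losses are convex and satisfy Assumption~\ref{as:g}. An iteration \emph{touches} a chain if it queries a sample with that chain.

\begin{lemma}\label{lem:chain}
The following statements hold with probability tending to $1$ as $\nu\to\infty$, uniformly over algorithms.
\begin{enumerate}
\item[(a)] $h_i(\theta^\circ)\le0$ for all $i$.
\item[(b)] $h_i(\theta_t)\ge\delta_i-(3k_i+1)\eta$ whenever fewer than $k_i$ iterations before $t$ touch the chain of $i$.
\end{enumerate}
They also hold if the algorithm queries $h_i$ in place of $\ell_i$.
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:probe}.

For (b), fix the randomness of the algorithm. Consider a \emph{truncated} run, in which the $s$-th iteration touching a chain is answered using only the first $s$ probes of that chain. Call an iterate or query point \emph{early} for $O_{i,k}$ if fewer than $k$ previous iterations touched its chain. The early points coincide with the corresponding points of the truncated run in which $O_{i,k}$ is replaced by zero. That run is independent of $O_{i,k}$ and has at most $T(K+1)$ points. By \eqref{eq:small}, Chebyshev's inequality and a union bound,
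\[
|\ip{A_i^{1/2}\circ O_{i,k}}\theta|\le\eta\quad\text{for all $i$, $k$ and all points $\theta$ that are early for $O_{i,k}$},
\]
except with probability at most $T(K+1)\sum_ik_i\tr(A_i)/(\nu\eta^2)$.

On this event, consider a query to sample $i$ in the $s$-th iteration touching its chain, where $s<k_i$. The point is early for all probes with $k\ge s$. Piece $s$ is therefore at least $\delta_i-(3s+1)\eta$, and each later piece is at most $\delta_i-(3s+2)\eta$. So truncation does not alter the answer. By induction, the true run equals the truncated run. Part (b) follows by evaluating piece $k_i$ at $\theta_t$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}
\begin{proof}
We bound the expected regret on a random instance, which suffices. On the event of Lemma~\ref{lem:chain} we have $\min_\X f=0$, and off this event the regret is still nonnegative. Below, $o(1)$ denotes a term that vanishes uniformly over algorithms when first $\nu\to\infty$ and then $\eta\to0$.

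\paragraph{The term $\bar L\sqrt T$.}
Let all samples share a chain of length $T$, with $C_i=I/\sqrt T$. Then $\delta_i=\Phi(A_i)/(2\sqrt T)$, and (b) applies to every $t\le T$. Hence $\Reg(T)\ge\frac12\bar L\sqrt T-o(1)$.

\paragraph{Independent chains.}
In the remaining cases the chains are independent. Given their lengths, put
\[
\Sigma=\Big(\sum_i\frac{A_i}{k_i}\Big)^{1/2},\qquad C_i=\frac{\Sigma^{-1}A_i^{1/2}}{k_i},
\]
where the inverse is taken on the range of $\sum_iA_i$. Then $\sum_ik_iC_iC_i^\top\preceq I$, and
\[
\delta_i=\frac{\tr(A_i\Sigma^{-1})}{2k_i}\ge0,\qquad\sum_i\delta_i=\frac12\tr\Sigma .
\]
Let $S$ be the random set of samples $i$ that are queried in at least $k_i$ iterations. By (b),
\begin{equation}\label{eq:S}
\Reg(T)\ge\frac Tn\,\E\sum_{i\notin S}\delta_i-o(1).
\end{equation}

\paragraph{The term $\Ls\sqrt{T/K}$.}
Let $Q=KT\ge n$. Choose $q$ with $\Lambda(q)\le1.01\Ls$, and set $k_i=\lceil5Qq_i\rceil$. Then
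\begin{equation}\label{eq:trS}
\sum_ik_i\le6Q,\qquad\tr\Sigma\le\frac{1.01\,n\Ls}{\sqrt{5Q}} .
\end{equation}
There are at most $Q$ queries, so $\sum_{i\in S}k_i\le Q$. We show that no such set $S$ can carry almost all of $\sum_i\delta_i$, because increasing its probabilities would then improve on $\Ls$.

Let $k_i'=4k_i$ for $i\in S$ and $k_i'=k_i$ otherwise, and let $\Sigma'=(\sum_iA_i/k_i')^{1/2}$. Since $\sum_ik_i'\le9Q$, the definition of $\Ls$ gives $\tr\Sigma'\ge n\Ls/(3\sqrt Q)$. By the Cauchy--Schwarz inequality,
\[
\frac{n^2\Ls^2}{9Q}\le(\tr\Sigma')^2\le\tr(\Sigma)\,\tr(\Sigma'^2\Sigma^{-1})\le\tr(\Sigma)\Big(2\sum_{i\notin S}\delta_i+\frac14\tr\Sigma\Big).
\]
Together with \eqref{eq:trS}, this yields
\[
2\sum_{i\notin S}\delta_i\ge\Big(\frac{\sqrt5}{9\cdot1.01}-\frac{1.01}{4\sqrt5}\Big)\frac{n\Ls}{\sqrt Q}\ge\frac{n\Ls}{8\sqrt Q}.
\]
Now \eqref{eq:S} gives $\Reg(T)\ge\frac1{16}\Ls\sqrt{T/K}-o(1)$, which completes (i).

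\paragraph{The term $B$.}
Let all $k_i=1$, so that $\sum_i\delta_i=KB/2$. Assign the losses to the indices by a uniform permutation, independent of the probes. Lemma~\ref{lem:chain} applies conditionally on this permutation.

Let $T_0=\lfloor n/(2K)\rfloor+1\le T$. At most $n/2$ queries precede iteration $T_0$. Given the losses and the randomness of the algorithm, each newly queried index holds a uniformly random loss among those not yet seen. So each loss is still unseen at the start of iteration $T_0$ with probability at least $1/2$. Applying (b) for $t\le T_0$ gives
\[
\Reg(T)\ge\frac{T_0}n\cdot\frac12\cdot\frac{KB}2-o(1)\ge\frac B8-o(1).
\]

\paragraph{Uniform sampling.}
Let all $k_i$ equal $k=\lceil2KT/n\rceil\le3KT/n$. By Markov's inequality, $\Pr[i\in S]\le1/2$. Since $\tr\Sigma=\Lu\sqrt{n/k}$, inequality \eqref{eq:S} gives
\[
\Reg(T)\ge\frac{T\Lu}{4\sqrt{nk}}-o(1)\ge\frac{\Lu}{4\sqrt3}\sqrt{\frac TK}-o(1).
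\]
As $4\sqrt3<7$, this proves (iii).
\end{proof}

\subsection{Proof for Theorem~\ref{thm:sep}}
\begin{proof}
Call the exceptional sample \emph{heavy}. We have $\bar L=(2n-1)/n\le2$ and $B=(n+\sqrt{n-1})/K\le2n/K$. The distribution with mass $1/2$ on the heavy sample and equal masses elsewhere has $\Lambda(q)=\sqrt2\,(2n-1)/n\le2\sqrt2$. The upper bound follows from \eqref{eq:worst}.

For the lower bound, let $D=1$. Give every other sample the linear loss $\frac1\nu\sum_j\theta_{1j}$. Give the heavy sample the loss $h_i$ above, with chain length $k=\lceil2KT/n\rceil$ and coefficient $I/\sqrt k$, so that $\delta_i=n/(2\sqrt k)$. Its pieces have $n^2\nu$ nonzero entries, each of magnitude $1/(n\nu)$. Hence every subgradient of the oracle, for every sample, has Euclidean norm exactly $\nu^{-1/2}$.

The indices queried by a norm-based algorithm therefore have the same law on all these instances, wherever the heavy sample is placed. Place it at an index that is queried in at most $KT/n$ iterations in expectation. With probability at least $1/2$, it is queried in fewer than $k$ iterations.

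The heavy loss and the other losses depend on disjoint coordinates of a box, so $f(\theta_t)-\min_\X f\ge\frac1n(h_i(\theta_t)-\min_\X h_i)$. The other losses do not involve the probes, so Lemma~\ref{lem:chain} applies to the heavy one. It gives
\[
\Reg(T)\ge\frac12\cdot\frac{T\delta_i}n-o(1)=\frac T{4\sqrt k}-o(1)\ge\frac1{4\sqrt3}\sqrt{\frac{nT}K}-o(1).\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:nc}}

We use two published results. The first is the discounted regret bound in Section~4 of \citet{ahn}, which builds on \citet{orabona} and \citet{ahnftrl}. Applied to each coordinate, it states that for every sequence $\hat g_s$, every $t$ and every $z$ with $\|z\|_\infty\le\alpha$,
\begin{equation}\label{eq:ftrl}
\sum_{s\le t}\beta^{t-s}\ip{\hat g_s}{z_s-z}\le4\alpha\,\Phi\Big(\sum_{s\le t}\beta^{2(t-s)}\hat g_s\sq\Big).
\end{equation}
The second is the inequality of \citet{davis}: real martingale differences $\zeta_s$ satisfy $\E|\sum_s\zeta_s|\le C_0\,\E(\sum_s\zeta_s^2)^{1/2}$ for an absolute constant $C_0$.

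\begin{proof}
Here $g_s=\nabla f(y_s)$. Let $\xi_s=\hat g_s-g_s$, and fix $t$. The sampler is run on the gradients $\beta^{-s}g_{i,s}$, which obey the profile $\beta^{-2t}A$ for $s\le t$. Apply Lemma~\ref{lem:sampler} with horizon $t$ and constant comparators, and multiply by $\beta^t$. This gives
\[
\E\,\Phi\Big(\sum_{s\le t}\beta^{2(t-s)}\xi_s\sq\Big)\le\Xi:=\frac{80\Ls}{\sqrt{K(1-\beta)}}+80B+5\epsilon d .
\]
By the triangle inequality, $\Phi(\sum_{s\le t}\beta^{2(t-s)}g_s\sq)\le\bar L/\sqrt{1-\beta}$. Davis's inequality in each coordinate gives $\E\|\sum_{s\le t}\beta^{t-s}\xi_s\|_1\le C_0\Xi$.

Since $y_s$ is uniform on $[\theta_{s-1},\theta_s]$ and $\hat g_s$ is unbiased, $\E\ip{\hat g_s}{z_s}=\E[f(\theta_s)-f(\theta_{s-1})]$. Taking $z=-\alpha\,\mathrm{sign}(\sum_{s\le t}\beta^{t-s}\hat g_s)$ in \eqref{eq:ftrl}, we obtain
\[
\frac{\E\|\bar g_t\|_1}{1-\beta}\le\frac1\alpha\sum_{s\le t}\beta^{t-s}\,\E[f(\theta_{s-1})-f(\theta_s)]+\frac{4\bar L}{\sqrt{1-\beta}}+(4+C_0)\Xi .
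\]
Summed over $t\le T$, the first term on the right equals
\[
\frac1\alpha\sum_{j=0}^{T-1}\beta^j\,\E[f(\theta_0)-f(\theta_{T-j})]\le\frac{F_0}{\alpha(1-\beta)}.
\]
Multiplying the summed inequality by $(1-\beta)/T$ proves the theorem.
\end{proof}

\end{document}
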